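# Halving the dimension exponent for k-center in sliding windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the k-center problem on sliding windows of low doubling dimension. Pellizzoni, Pietracaprina and Pucci obtained a polynomial-time $(2+\epsilon)$-approximation with working memory $O(k\log(2\alpha)(c/\epsilon)^D)$, where $\alpha$ and $D$ are the aspect ratio and the doubling dimension of the window and $c$ is a constant. They asked whether randomization can reduce the dependence on $D$. We give a randomized polynomial-time algorithm that always returns a $(2+\epsilon)$-approximation. On any stream fixed in advance, with window length $N$, its expected memory is

$$O\Big(\log(2\alpha)\cdot\min\Big\{k(c/\epsilon)^{D},\ \frac{k^2\log N}{\epsilon}(c/\epsilon)^{D/2}\Big\}\Big)$$

for a suitable constant $c$. The algorithm knows neither $\alpha$ nor $D$. We also prove two conditional lower bounds, for fixed small $\epsilon$ and growing $D$. They apply to polynomial-time algorithms that access points only through distances between stored points and return stored points of the window. Up to the value of $c$ and factors polynomial in $k$ and $\log N$, the exponent $D/2$ is optimal unless NP = RP, and deterministic algorithms need exponent $D$ unless P = NP.

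**Keywords** K-center · Data streams · Sliding window model · Doubling dimension · Randomized algorithms · Lower bounds

## 1 Introduction

Network monitors, payment systems and sensors produce more data than can be stored, and their users often care only about the recent part. The *sliding window model* [4] describes this situation. Points arrive one at a time, queries concern the last $N$ of them, and the working memory should be far smaller than $N$.

We consider the *k-center problem* in this model. It asks for $k$ points of the window that minimize the largest distance from a window point to its nearest center. In general metrics, ratio 2 is the best that polynomial time allows unless P = NP. We investigate how much memory a polynomial-time algorithm needs to come within $\epsilon$ of this ratio, as a function of the dimension of the window.

### 1.1 Related work

Offline 2-approximations are due to Gonzalez [9] and to Hochbaum and Shmoys [11]. When points never expire, ratio $2+\epsilon$ is attainable with memory polynomial in $k$ and $1/\epsilon$ [10,12].

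For sliding windows in general metrics, Cohen-Addad, Schwiegelshohn and Sohler [3] obtained ratio $6+\epsilon$ with memory $O(k\epsilon^{-1}\log(2\alpha))$, where $\alpha$ is the aspect ratio. Giliberti, Hajiaghayi and Monemizadeh [8] recently obtained ratio $4+\epsilon$ with memory $O(k^2\epsilon^{-1}\log(2\alpha))$, and ratio $2+\epsilon$ with memory $O(k\sqrt{(N/\epsilon)\log(2\alpha)})$. They also showed that, for $k\ge2$, ratio 4 requires $\Omega(\sqrt{kN})$ stored points in the distance-oracle model.

Low dimension circumvents this lower bound. Pellizzoni, Pietracaprina and Pucci [13, Theorem 5] attain ratio $2+\epsilon$ with memory $O(k\log(2\alpha_W)(c/\epsilon)^{D_W})$. Here $\alpha_W$ and $D_W$ are the aspect ratio and the doubling dimension of the current window $W$, and neither has to be known. Their paper closes by asking whether other techniques, randomization in particular, can soften the dependence on $D_W$.

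De Berg, Monemizadeh and Zhong [6] give a sketch that also handles outliers and has the same $\epsilon^{-D}$ dependence. For deterministic $(1+\epsilon)$-approximation, a matching lower bound is known in a restricted model [5]. It does not apply to ratio $2+\epsilon$. The algorithms of [6,13] both store a net of the window at resolution about $\epsilon$ times the optimal radius, and the size of such a net accounts for the factor $\epsilon^{-D}$.

### 1.2 Our contribution

We show that roughly the square root of the size of this net suffices.

- **Algorithm (Theorem 1).** A randomized polynomial-time algorithm, oblivious to $\alpha_W$ and $D_W$, always returns a $(2+\epsilon)$-approximation. If the stream does not depend on its random choices, its memory is
$$O\Big(\log(2\alpha_W)\cdot\min\Big\{k(c/\epsilon)^{D_W},\ \frac{k^2\log N}{\epsilon}(c/\epsilon)^{D_W/2}\Big\}\Big),\qquad c=672,$$
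in expectation and with high probability.
- **Lower bounds (Theorem 2).** Fix $\epsilon\le1/8$. Consider a polynomial-time $(2+\epsilon)$-approximation in the distance-oracle model that stores $\mathrm{poly}(k,\log N)\cdot b^D$ points for every dimension $D$. If it is randomized, then $b\ge 1/\sqrt{2\epsilon}$ unless NP = RP. If it is deterministic, then $b\ge1/(4\epsilon)$ unless P = NP.

Under these assumptions, the optimal base $b$ is therefore $\Theta(\epsilon^{-1/2})$ with randomization and $\Theta(\epsilon^{-1})$ without it.

The first term of the minimum is the bound of [13], up to the value of $c$. The second is smaller once $(c/\epsilon)^{D_W/2}$ exceeds $k\log N/\epsilon$. For example, let $k$ and $\log\alpha$ be polylogarithmic in $N$, let $\epsilon=1/\log N$, and let $\epsilon^{-D_W}=\sqrt N$. The memory bounds of [13] and [8] for ratio $2+\epsilon$ are then both $N^{1/2+o(1)}$, while ours is $N^{1/4+o(1)}$.

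Our starting point is the block method of [8]. It summarizes each block of the stream by a newest-first greedy scan, and extends every prefix of the result over later arrivals. The number of blocks grows with $N$ even when the stream keeps revisiting a small set of locations, and an algorithm cannot recognize a return to a location it has discarded. We therefore choose most centers of a block at random from a large buffer. If nearly all locations of the block are visited again later, then with good probability all these centers are. The algorithm can observe this event, and one summary then serves the whole block, however long it is.

We also use several other known ideas. Random centers protect against deletions in the fully dynamic algorithm of [2]. Attractors and representatives come from [3,13], and the moving range of guesses comes from [13]. Our lower bounds alter the distances of a discarded point, as in [3], and divide the stream into stretches, as in [8]. We combine these devices with the hardness of maximum coverage [7].

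### 1.3 Organization of the paper

Section 2 fixes the notation and the model. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2 Preliminaries

The input is a stream $p_1,p_2,\ldots$ of points of a metric space with distance $\mathrm{dist}$. We write $t(p)$ for the arrival time of $p$. A location may occur several times, and its copies are at distance 0. At time $t$ the window is $W=\{p_w,\ldots,p_t\}$, where $w=\max\{1,t-N+1\}$. We assume $1\le k<N$ and $0<\epsilon\le1$. Logarithms are to base 2.

Let $\mathrm{dist}(p,C)=\min_{q\in C}\mathrm{dist}(p,q)$, with $\mathrm{dist}(p,\emptyset)=\infty$. The *radius* of $C\subseteq W$ is $\max_{p\in W}\mathrm{dist}(p,C)$, and OPT is the least radius of a set of at most $k$ points of $W$.

The diameter of $W$ is $\Delta_W$. The *aspect ratio* $\alpha_W$ is $\Delta_W$ divided by the least positive distance in $W$, or 1 if $\Delta_W=0$. The *doubling dimension* $D_W$ is the least $D$ such that every ball of $W$ can be covered by at most $2^D$ balls of half the radius centered in $W$. If $\Delta_W>0$, a closest pair of distinct locations shows that $D_W\ge1$.

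A set is *$r$-separated* if all its pairwise distances exceed $r$. We use two standard facts.

**Fact 1** *If $W$ contains an $r$-separated set of $k+1$ points, then $2\,\mathrm{OPT}>r$.*

Indeed, two of the points share an optimal center.

**Fact 2** *An $r$-separated subset of $W$ of diameter at most $r'$ has at most $\max\{1,(4r'/r)^{D_W}\}$ points.*

This follows by halving a ball of radius $r'$ until the radii are at most $r/2$.

For a threshold $\lambda$, to *offer* a point $q$ to a $\lambda$-separated set $S$ means to add $q$ to $S$ if $|S|\le k$ and $\mathrm{dist}(q,S)>\lambda$. The set stays $\lambda$-separated. After any sequence of offers, either $|S|=k+1$ or every offered point is within $\lambda$ of $S$.

We work in the *distance-oracle model* [3,8]. Points are opaque, and the algorithm can only evaluate distances among its stored points and the arriving point. A discarded point cannot be retrieved. A query must return stored points of $W$.

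Memory is measured at the end of each step. In the upper bound we count all words. A point, a distance or a timestamp occupies one word, and evaluating a distance or drawing a random index takes constant time. In the lower bounds we count only stored points.

## 3 K-center problem

Sections 3.1 and 3.2 describe and analyze the structures for one distance scale. Section 3.3 selects the scales and proves the main theorem. Throughout, let

$$\delta=\frac1{\lceil20/\epsilon\rceil},\qquad L=\lceil\log N\rceil+1,\qquad X=\frac{k^3L^2}{\delta^2}.$$

### 3.1 Algorithm

A *scale* is a number $\rho=2^i$ with $i\in\mathbb Z$. Its *resolution* is $\eta=\delta\rho$, and its *thresholds* are the numbers $\lambda=(1+j\delta)\rho$ for integers $0\le j<1/\delta$. Each scale keeps a *cutoff* time $\kappa$ and sets $\theta=\max\{w,\kappa+1\}$. A point is *live* for the scale if it arrived at time $\theta$ or later, and *dead* otherwise.

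The scale stores:

- a set $V$ of at most $k$ *validation points*, used to advance the cutoff;
- a set $A$ of at most $X$ *attractors*, and a set $R$ containing one *representative* for each attractor;
- a set $O$ of older representatives;
- one *archive* for each threshold, which receives the live points that leave $O$.

Only the archives use randomness. An empty archive takes no memory.

**Starting a scale.** A scale is started at the end of some step from a *seed*. A seed is a pair $(\kappa,O)$ with two properties.

1. Either $\kappa=0$, or the points that have arrived from time $\kappa$ on include a $2\rho$-separated set of size $k+1$.
2. The live points can be partitioned into at most $k$ sets of diameter at most $\eta$, whose newest points form $O$.

The sets $V,A,R$ and the archives start empty. At time 0, the pair $(0,\emptyset)$ is a seed.

**Updating a scale.** Each later point is handled as follows.

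```
UPDATE(p, ρ)
1  if dist(p,V) > 2ρ, add p to V
2  if |V| = k+1, set κ = min{t(x) : x ∈ V} and V = ∅
3  θ = max{w, κ+1}; remove the dead points from O
4  call EXPIRE() on every nonempty archive
5  if |A| = X or some attractor is dead
6      APPEND the points of O, oldest first, to every archive
7      O = ∅
8      for each live x ∈ R, newest first
9          if dist(x,O) > η, add x to O
10     A = R = ∅
11 if some a ∈ A has dist(p,a) ≤ η
12     make p the representative of one such a
13 else add p to A, with itself as representative
```

**Archives.** Fix a threshold $\lambda$. The points appended to its archive are called *items*. They are numbered $1,2,\ldots$, starting afresh whenever the archive has been empty.

For $0\le\ell<L$, a *block* of level $\ell$ consists of the items with numbers in an interval $(j2^\ell,(j+1)2^\ell]$. The blocks form binary trees under inclusion. A block is *open* from its first item until its last one is processed, and is then *closed*. For a closed block $v$, let $\mathrm{end}(v)$ be the arrival time of its last item.

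With every point $u$ kept in one of the sets below, the archive keeps $\mathrm{last}(u)$, the newest item within distance $\eta$ of $u$. Initially $\mathrm{last}(u)=u$.

An open block $v$ has a set $C_v$ of centers and a buffer $U_v$. A closed block has its set $C_v$ and at most $k+2$ *candidate solutions* $S_{v,0},S_{v,1},\ldots$. A closed block is *certified* if

$$t(\mathrm{last}(u))\ge\mathrm{end}(v)\qquad\text{for all }u\in C_v .$$

A certified block remains certified, because the times $t(\mathrm{last}(u))$ never decrease.

```
APPEND(q)
1  for each kept point u with dist(q,u) ≤ η, set last(u) = q
2  offer q to every candidate solution of every closed block
3  open each block v that begins with q, with C_v = U_v = ∅
4  for each open block v
5      if |C_v| ≤ k, dist(q,C_v) > λ and dist(q,U_v) > η, add q to U_v
6      if q is the last item of v, CLOSE(v)
7  CLEANUP()

CLOSE(v)
1  offer the points u ∈ U_v to a copy of C_v,
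       in nonincreasing order of t(last(u))
2  let b_1,…,b_s be the accepted points; record τ_{v,i} = t(last(b_i))
3  for j = 0,…,s, set S_{v,j} = C_v ∪ {b_1,…,b_j}
4  discard U_v

EXPIRE()
1  if the newest item is dead, erase the archive and return
2  delete every closed block v with end(v) < θ
3  CLEANUP()

CLEANUP()
1  delete every block that has a certified proper ancestor
2  Z = number of stored blocks, open or closed;  B = k²Z/L
3  for each open block v
4      while |U_v| > B
5          pick u ∈ U_v uniformly at random and add it to C_v
6          remove from U_v all points within distance λ of u
7          if |C_v| = k+1, set U_v = ∅

REPORT()
1  if the archive is empty, return ∅
2  v = the certified block with the smallest end(v)
3  return S_{v,j}, where j = |{i : τ_{v,i} ≥ θ}|
```

The recorded times $\tau_{v,i}$ are never changed. We call an execution of line 5 of CLEANUP a *pick*. Each block makes at most $k+1$ picks. The buffer capacity $B$ grows with the number of stored blocks, which lets the archive adapt to an unknown dimension.

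**Testing a threshold.** A threshold $\lambda$ of the scale is tested as follows.

```
TEST(λ)
1  if κ ≥ w, fail
2  S = a copy of REPORT() of the archive for λ
3  offer all points of R ∪ O to S
4  if |S| = k+1, fail
5  return S, with each point u taken from the archive replaced by last(u)
```

### 3.2 Algorithm analysis

We begin with the deterministic part. The value $\theta$ never decreases while a scale is running. Moreover, the sequence of operations applied to each archive depends only on the stream.

**Lemma 1** *At the end of every step, a running scale has the following properties.*

1. *If $\kappa\ge w$, then $W$ contains a $2\rho$-separated set of $k+1$ points.*
2. *The live points can be partitioned into at most $2k+1$ sets of diameter at most $4\rho$.*
3. *Every live point is within $3\eta$ of a point that is no older and that either belongs to $R\cup O$ or is an item of the archives.*
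4. *All points of $A\cup R\cup O$ are live. The set $A$ is $\eta$-separated. Either $|O|\le k$, or $O$ is $\eta$-separated and $|O|\le X$.*
5. *Items are appended in order of arrival, while they are live. If the archives are nonempty, there is an $\eta$-separated set of $X$ live points.*

*Proof* Property 1 follows from the definition of a seed and from line 2 of UPDATE.

For property 2, divide the points that arrived after the seed into phases, each ending when $V$ is emptied. A completed phase is covered by $k+1$ balls of radius $2\rho$, and the current phase by at most $k$. If some phase has been completed, all live points lie in the last completed phase or in the current one. Otherwise they lie in the current phase or in the at most $k$ sets of the seed.

For property 3, a live point covered by the seed starts within $\eta$ of a point of $O$ that is no older. Any later point $p$ is assigned to an attractor. From then on, the representative of that attractor is within $2\eta$ of $p$ and no older than $p$. If $p$ is still live when lines 8–9 run, this representative either enters $O$ or is within $\eta$ of a newer point that does. Finally, a point leaves $O$ only by dying or by becoming an item.

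Property 4 follows directly from lines 3 and 5–13.

For property 5, all items are older than the points of $O$, and these are older than all attractors. This gives the order of the appends, and line 3 ensures that appended points are live. A nonempty archive has a live item $q$. The attractors present when $q$ was appended are newer than $q$, so they were live then and are live now. Line 5 was therefore triggered by $|A|=X$, and these attractors form the required set. □

In particular, an archive never has more than $N$ live items. The next lemma holds for every outcome of the picks.

**Lemma 2** *The set $S$ returned by* REPORT *is $\lambda$-separated and has at most $k+1$ points. For each $u\in S$, the item $\mathrm{last}(u)$ is live. If $|S|\le k$, every live item is within $\lambda+\eta$ of $S$.*

*Proof* Assume that the archive is nonempty. A block of level 0 closes before it can make a pick, so it is certified at once. A certified block is deleted only when all its items are dead or a stored certified ancestor replaces it. Hence every live item lies in a stored certified block. These blocks are disjoint after CLEANUP, and each contains a live item. The block $v$ chosen by REPORT therefore contains the oldest live item.

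Buffer points are always farther than $\lambda$ from $C_v$, so $C_v$ is $\lambda$-separated. The set $S=S_{v,j}$ arises from $C_v$ by offers. This proves the first claim.

A point $u\in S$ is of one of three kinds. If $u\in C_v$, then $t(\mathrm{last}(u))\ge\mathrm{end}(v)\ge\theta$. If $u=b_i$ with $i\le j$, then $t(\mathrm{last}(u))\ge\tau_{v,i}\ge\theta$. Otherwise $u$ was appended after $v$ closed, and is itself live. This proves the second claim.

Now suppose that $|S|\le k$, so that also $|C_v|\le k$, and let $q$ be a live item. If $q$ comes after $v$, it was offered to $S$ and is within $\lambda$ of it. If $q$ belongs to $v$, then after line 5 of APPEND$(q)$ it was within $\lambda$ of $C_v$, or within $\eta$ of some $u\in U_v$, possibly $q$ itself. In the latter case $t(\mathrm{last}(u))\ge t(q)\ge\theta$ from then on, and it suffices to show that $\mathrm{dist}(u,S)\le\lambda$.

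If $u$ left the buffer before $v$ closed, it is within $\lambda$ of $C_v$. Otherwise consider the scan in CLOSE. The points whose value $t(\mathrm{last}(\cdot))$ at that moment was at least the current $\theta$ form a prefix of the scan, and this prefix contains $u$. After the prefix, the set under construction was $C_v\cup\{b_1,\ldots,b_j\}\subseteq S$. It had at most $k$ points, so $u$ is within $\lambda$ of it. □

**Lemma 3** *If* TEST$(\lambda)$ *fails, then $2\,\mathrm{OPT}>(1-2\delta)\lambda$. Otherwise it returns at most $k$ points of $W$ with radius at most $(1+5\delta)\lambda$.*

*Proof* We have $\lambda<2\rho$ and $\eta\le\delta\lambda$. A failure in line 1 is covered by Lemma 1(1) and Fact 1. If line 1 does not fail, the live points are exactly the points of $W$.

If $|S|=k+1$, the replacement in line 5 would give a $(\lambda-2\eta)$-separated set of $k+1$ points of $W$, and Fact 1 applies.

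If $|S|\le k$, every point of $R\cup O$ and every live item is within $\lambda+\eta$ of $S$. By Lemma 1(3), every point of $W$ is within $\lambda+4\eta$ of $S$. The replacement adds at most $\eta$, and it yields points of $W$ by Lemma 2. □

The following lemma is the source of the square-root saving.

**Lemma 4** *Fix a sequence of operations on an archive, independently of its picks. Suppose that, at the end of the sequence, every $(\eta/2)$-separated set of live items has at most $P$ points. Let $\beta=1+\sqrt{P/k}$. Then the archive occupies $O(k^2(L\beta+Y))$ words, where $Y\ge0$ is a random variable with $\mathbb E[Y]\le N^{-10}$.*

*Proof* A closed block takes $O(k^2)$ words. There are at most $L$ open blocks, each taking $O(k+B)$ words. The archive thus takes $O(k^2Z)$ words, and it remains to bound $Z$. We may assume that the archive is nonempty. Unless stated otherwise, "live", "stored" and "certified" refer to the end of the sequence.

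Every stored block contains a live item. The live items are consecutive and number at most $N\le2^{L-1}$, so all stored blocks lie in at most two fixed binary trees. Let $F$ be the set of stored blocks that are not certified, including the open ones.

The parent of a stored block is stored, since deleting a block also deletes its descendants. It is not certified, by line 1 of CLEANUP. Hence $F$ is closed under taking parents, and

$$Z\le2|F|+2.$$

*Marks.* Scan the live items from newest to oldest, and *mark* an item if it is farther than $\eta/2$ from all items marked so far. There are at most $P$ marks, and they do not depend on the picks. Assign to each live item $u$ a marked item $\pi(u)$ that is within $\eta/2$ of $u$ and no older. Then

$$t(u)\le t(\pi(u))\le t(\mathrm{last}(u))\tag{1}$$

for every live kept point $u$. Since buffers are $\eta$-separated, $\pi$ is injective on the live points of any buffer.

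Let $\mu=k^2\beta/(256(k+1))$. Call a block *light* if all its items have been appended, all are live, and at most $\mu$ are marked. Lightness does not depend on the picks.

Call a pick $u$ of a light block $v$ *bad* if it is made while $|U_v|>k^2\beta$ and $\pi(u)$ lies in $v$. By injectivity, given the whole preceding history, a pick is bad with probability at most

$$\xi=\frac{\mu}{k^2\beta}=\frac1{256(k+1)}.$$

A light block is *unlucky* if it makes a bad pick. We claim that every fixed set $G$ of light blocks satisfies

$$\Pr[\text{all blocks of }G\text{ are unlucky}]\le256^{-|G|}.\tag{2}$$

To see this, designate for each block of $G$ one of its $k+1$ possible picks. Expose the designated picks in the order in which they occur. Each is bad with conditional probability at most $\xi$, so all of them occur and are bad with probability at most $\xi^{|G|}$. Summing over the $(k+1)^{|G|}$ designations gives (2).

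*Most blocks of a large $F$ are unlucky.* Consider the last operation after which $Z\le L\beta$. We count the empty initial state as the result of such an operation. Set aside the following blocks of $F$:

- those stored right after that operation, at most $L\beta$ in number;
- those that are open or contain a dead item, at most $2L$ in number;
- those with more than $\mu$ marks, at most $LP/\mu\le512L\beta$ in number.

The last count uses $\mu\ge k\beta/512$ and $P/k\le\beta^2$. In total, at most $H=\lceil515L\beta\rceil$ blocks are set aside.

Any remaining block $v\in F$ is light, and it was opened after the operation just considered. Each of its picks was therefore made with $|U_v|>B=k^2Z/L>k^2\beta$. Since $v$ is closed and not certified, some $u\in C_v$ has $t(\mathrm{last}(u))<\mathrm{end}(v)$. By (1), $\pi(u)$ lies in $v$. So $v$ is unlucky.

*Counting.* Let $z\ge2H$. If $|F|=z$, at least $z/2$ blocks of $F$ are unlucky. Two binary trees have at most $4^{z+1}$ subsets of size $z$ that are closed under taking parents. Indeed, such a subset is determined by recording which roots it contains and, in preorder, which children of each member it contains. Each such set has $2^z$ subsets. By (2),

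$$\Pr[|F|=z]\le4^{z+1}\cdot2^z\cdot256^{-z/2}=4\cdot2^{-z}.$$

For $Y=\max\{0,|F|-2H\}$ we obtain

$$\mathbb E[Y]=\sum_{z>2H}\Pr[|F|\ge z]\le8\cdot2^{-2H}\le N^{-10}.$$

Since $Z\le4H+2Y+2$, the lemma follows. □

We now bound the cost of a whole scale. Define

$$f(P)=\min\{P,\sqrt{XP}\},\qquad m=(32/\delta)^{D_W}\le(672/\epsilon)^{D_W}.$$

Let $P_\rho$ be the largest size of an $(\eta/2)$-separated set of live points at scale $\rho$. Lemma 1(2) and Fact 2 give

$$P_\rho\le(2k+1)m.\tag{3}$$

**Lemma 5** *Fix the stream, a time $t$, and a finite set $\Gamma$ of running scales. Together these scales occupy $O\big(\sum_{\rho\in\Gamma}(k+f(P_\rho))\big)$ words, in expectation and with probability at least $1-N^{-10}$.*

*Proof* By Lemma 1(4), the sets $V,A,R,O$ take $O(k+\min\{P_\rho,X\})$ words, and $\min\{P_\rho,X\}\le f(P_\rho)$.

If the archives of a scale are nonempty, then $P_\rho\ge X\ge k$ by Lemma 1(5). Apart from the terms $Y$, Lemma 4 bounds the total size of its $1/\delta$ archives by

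$$O\big(\delta^{-1}k^2L\sqrt{P_\rho/k}\big)=O\big(\sqrt{XP_\rho}\big)=O(f(P_\rho)).$$

Let $n$ be the number of nonempty archives over all scales of $\Gamma$. It does not depend on the picks. The sum of their variables $Y$ has expectation at most $nN^{-10}$. By Markov's inequality, it exceeds $n$ with probability at most $N^{-10}$. The resulting $O(k^2n)$ words are absorbed by the preceding bound. □

**Lemma 6** *Fix a stream whose windows all have doubling dimension at most $D$, and let $\bar m=(32/\delta)^D$. A scale processes a point in expected amortized time $O(f(k\bar m))$, and* TEST *takes expected time $O(kf(k\bar m))$.*

*Proof* Note that $f(k\bar m)\ge k$. Outside the archives, lines 8–9 of UPDATE take time $O(|A|^2)$, which we charge evenly to the arrivals that created the attractors. The other lines take time linear in $k+|A|+|O|$. Both costs are $O(f(k\bar m))$ per point.

The archives are used only if $(2k+1)\bar m\ge X$. Keep each buffer ordered by $t(\mathrm{last}(\cdot))$, by moving updated points to the front. A block that receives $n$ items spends $O(kn+k^2)$ time on its picks and on CLOSE. This amounts to $O(k^2L)$ per item in each archive. The rest of an archive operation takes time linear in the size of the archive, plus $O(L)$.

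Each stream point accounts for at most one APPEND and one EXPIRE per archive. Lemma 4 applies after each individual operation, with $P=(2k+1)\bar m$. Summing over the $1/\delta$ archives gives $O(\sqrt{Xk\bar m})=O(f(k\bar m))$.

Finally, TEST scans one archive and makes $|R\cup O|$ offers, each costing $O(k)$. □

### 3.3 Obliviousness to α

As in [13], we run only the scales between a lower estimate of the optimal radius and an upper estimate derived from the diameter. For the latter we use a smooth histogram in the style of [1]. We include the short proof, which also covers repeated locations.

**Lemma 7** *A value $\hat\Delta_t$ with $\Delta_W\le\hat\Delta_t\le8\Delta_W$ can be maintained deterministically in $O(\log(2\alpha_W))$ words, with update time linear in the memory used.*

*Proof* Keep a list of points in order of arrival. With each entry $x$, keep the largest distance $e(x)$ from $x$ to a later point, initially 0. On an arrival, update these values, append the new point and drop expired entries. Then, while three consecutive entries $x,x',x''$ satisfy $e(x)\le2e(x'')$, delete $x'$.

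Afterwards the values more than halve every two entries, and all but the last two are positive distances in $W$. The list therefore has length $O(\log(2\alpha_W))$.

Let $y$ be the first entry, and set $\hat\Delta_t=8e(y)\le8\Delta_W$. If $t(y)=w$, then $\Delta_W\le2e(y)$. Otherwise let $x$ be the last predecessor that $y$ had in the list. It left by expiring, so $t(x)<w<t(y)$. Thus $x$ and $y$ became adjacent through a deletion, at a time $t'$ when $e(x)\le2e(y)$.

At that time, all points from $x$ to $p_{t'}$ were within $2e(x)\le4e(y)$ of $y$. The value $e(y)$ never decreases, and it bounds the distance from $y$ to all later points. Hence $\Delta_W\le8e(y)$. □

Take the newest copy of each location in $W$. Let $K_t$ consist of the $k+1$ most recent of these copies, or of all of them if there are fewer. To maintain $K_t$, remove any copy of the arriving point, insert that point, and drop expired and surplus entries.

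If $|K_t|\le k$, set $\Gamma_t=\emptyset$. Otherwise let $r_t>0$ be the least pairwise distance in $K_t$, and set

$$\Gamma_t=\{\rho=2^i:\ r_t/2\le\rho<\hat\Delta_t/\delta\}.$$

This set is nonempty because $\hat\Delta_t\ge r_t$.

**Lemma 8** *For every scale $\rho\notin\Gamma_t$, a seed at time $t$ can be obtained from $K_t$.*

*Proof* If $|K_t|\le k$, take $\kappa=0$ and $O=K_t$, and partition $W$ by location.

If $|K_t|=k+1$ and $\rho<r_t/2$, then $K_t$ is $2\rho$-separated. Let $\kappa$ be the arrival time of its oldest point, and let $O$ consist of the other $k$ points. Every point that arrived after time $\kappa$ has its newest copy in $O$, so we can again partition by location.

In the remaining case $\eta=\delta\rho\ge\Delta_W$. Take $\kappa=0$ and $O=\{p_t\}$, with $W$ as the only set. □

The complete algorithm handles $p_t$ as follows. It computes $K_t$, $\hat\Delta_t$ and $\Gamma_t$, and discards the scales outside $\Gamma_t$. It starts each scale of $\Gamma_t\setminus\Gamma_{t-1}$ from a seed at time $t-1$. It then calls UPDATE$(p_t,\rho)$ for every $\rho\in\Gamma_t$. Queries are answered by the following procedure.

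```
QUERY()
1  if |K_t| ≤ k, return K_t
2  let λ_1 < … < λ_J be the thresholds of the scales in Γ_t
3  if TEST(λ_1) succeeds, return its output
4  by binary search, find j such that TEST(λ_j) fails
       and TEST(λ_{j+1}) succeeds
5  return the output of TEST(λ_{j+1})
```

**Theorem 1** *Let $c=672$ and*

$$M(\alpha,D)=\log(2\alpha)\cdot\min\Big\{k(c/\epsilon)^D,\ \frac{k^2\log N}{\epsilon}(c/\epsilon)^{D/2}\Big\}.$$

*The algorithm, which is given only $k$, $N$ and $\epsilon$, has the following guarantees.*

1. *For every stream and every outcome of the random choices,* QUERY *returns at most $k$ points of $W$ with radius at most $(2+\epsilon)\mathrm{OPT}$.*
2. *For every stream fixed in advance and every time $t$, the working memory is $O(M(\alpha_W,D_W))$ words, in expectation and with probability at least $1-N^{-10}$.*
3. *Suppose that all windows of such a stream satisfy $\alpha_W\le\alpha$ and $D_W\le D$, and let $M=M(\alpha,D)$. Then the expected amortized update time is $O(k^2+M\log(2/\epsilon))$, and the expected query time is $O(kM\log(2/\epsilon))$.*

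*Proof* *Approximation.* If $|K_t|\le k$, the returned set has radius 0. Otherwise Fact 1 gives $r_t\le2\,\mathrm{OPT}$, and the choice of $\Gamma_t$ gives $\lambda_1<r_t$. By Lemma 3, a solution returned in line 3 has radius at most $2(1+5\delta)\mathrm{OPT}\le(2+\epsilon)\mathrm{OPT}$.

The largest threshold satisfies $\lambda_J\ge\hat\Delta_t/(2\delta)\ge10\Delta_W$. Since $\mathrm{OPT}\le\Delta_W$, its test succeeds by Lemma 3. The binary search keeps a failing lower end and a succeeding upper end, so it finds a suitable $j$ even if the outcomes are not monotone. We have $\lambda_{j+1}\le(1+\delta)\lambda_j$. By Lemma 3 and $\delta\le1/20$, the returned radius is at most

$$\frac{(1+5\delta)(1+\delta)}{1-2\delta}\cdot2\,\mathrm{OPT}\le(2+20\delta)\mathrm{OPT}\le(2+\epsilon)\mathrm{OPT}.$$

*Memory.* The set $K_t$ and the list of Lemma 7 take $O(k+\log(2\alpha_W))$ words. Suppose that $\Gamma_t\ne\emptyset$, so that $D_W\ge1$, and apply Lemma 5. There are $O(\log(2\alpha_W))$ scales with $\rho\le\Delta_W$. By (3), each contributes $O(f(km))$.

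There are $O(\log(1/\delta))$ scales with $\rho>\Delta_W$. For these, Fact 2 gives

$$P_\rho\le\max\{1,(8\Delta_W/(\delta\rho))^{D_W}\}\le\max\{1,m\Delta_W/\rho\}.$$

Since $f(xP)\le\sqrt x\,f(P)$ for $x\le1$, a geometric sum bounds their total contribution by $O(k\log(1/\delta)+f(m))$. This is $O(f(km))$, because $f(km)\ge\min\{km,X\}\ge k/\delta$.

The total is thus $O(\log(2\alpha_W)f(km))$. The stated bound follows from

$$f(km)=\min\{km,\ k^2L\sqrt m/\delta\}.$$

*Time.* Maintaining $K_t$ and $r_t$ takes $O(k^2)$ time, and starting a scale takes $O(k)$. Both $|\Gamma_t|$ and the number $O(\log J)$ of tests in a query are $O(\log(2\alpha)\log(2/\epsilon))$. Lemmas 6 and 7 complete the proof. □

An archive never stores more than $O(N)$ blocks. Hence the worst-case time per operation is also polynomial in $N$, $1/\epsilon$ and $\log(2\alpha)$.

## 4 Lower bounds

A lower bound for ratio $2+\epsilon$ whose base grows with $1/\epsilon$ must restrict the running time. Indeed, the algorithm of [13] can maintain a subset of $W$ within distance $\mathrm{OPT}/2$ of every window point, using memory $k2^{O(D)}\log(2\alpha)$. Solving k-center exactly on that subset gives ratio 2.

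**Theorem 2** *Fix constants $0<\epsilon\le1/8$, $a\ge0$ and $b\ge1$. Let $\mathcal A$ be a distance-oracle algorithm that is given $k$, $N$ and $D$. Suppose that, on all streams whose windows have doubling dimension at most $D$ and aspect ratio at most $3/\epsilon$, it takes time polynomial in $N$ per operation and stores $O((k\log N)^ab^D)$ points, in expectation at each time.*

1. *If $\mathcal A$ is deterministic, returns a $(2+\epsilon)$-approximation on these streams, and $b<1/(4\epsilon)$, then* P = NP.
2. *If $\mathcal A$ is randomized, returns a $(2+\epsilon)$-approximation with probability at least $2/3$ for each such fixed stream and query time, and $b<1/\sqrt{2\epsilon}$, then* NP = RP.

We use the gap form of Feige's hardness theorem for maximum coverage.

**Fact 3** ([7, Section 5]) *For every constant $\zeta>0$, the following problem is NP-hard. Given a universe of $n$ elements, a family $\mathcal F$ of subsets and an integer $s$, distinguish the* yes *case, where $s$ sets cover the universe, from the* no *case, where any $s$ sets cover at most $(1-1/e+\zeta)n$ elements.*

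Take $\zeta=0.001$. We may assume that every element lies in some set and that $1000\le s\le|\mathcal F|$, since other instances can be decided in polynomial time. Put $k=s+1$. From any $s+1$ sets we can remove one and lose at most a fraction $1/(s+1)$ of their union. In the no case, any $k$ sets therefore cover fewer than $0.64n$ elements.

**Parameters.** Let $h=\lceil\log(1/\epsilon)\rceil-1\ge2$ and $\sigma=2^{-h}$. Then $\sigma>\epsilon$ and $2^h\ge1/(2\epsilon)$. Let $\nu=n+|\mathcal F|$, $D=\lceil c_0\log\nu\rceil$ and $Q=2^D$, for a constant $c_0\ge2$. Set

$$g=Q^{h-1}\ \text{ in part 1},\qquad g=\lfloor Q^{h/2}\rfloor\ \text{ in part 2},\qquad N=ng^2+|\mathcal F|.$$

Then $N$ is polynomial in $\nu$, and $\log N=O(D)$. We have $2^{h-1}>b$ in part 1 and $2^{h/2}>b$ in part 2. If $c_0$ is large enough, the memory bound $O((\nu D)^ab^D)$ is therefore at most $g/300$ for all large $\nu$.

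**The metric.** There is a *set point* for each member of $\mathcal F$. A *client* of an element $u$ is a point labeled by $u$ and by an *address* in $\{1,\ldots,Q\}^h$. Distances are as follows.

- Two clients of the same element are at distance $2^{-\ell}$ if their addresses first differ in position $\ell$, and at distance 0 if the addresses are equal.
- Clients of different elements are at distance 2.
- Different set points are at distance 1.
- A client of $u$ is at distance 1 from the sets containing $u$, and at distance 2 from the other sets.

Call the clients of one element, or the copies of one set point, a *group*. Each group is an ultrametric of diameter at most $1/2$. Distances between groups are 1 or 2 and depend only on the groups. The triangle inequality follows.

**The stream.** A *round* contains one client of each element, and a *stretch* consists of $g$ rounds. The stream has $g$ stretches, then all set points, and then repeated copies of one set point. The addresses will be specified later. At time $t_j=N+(j-1)ng$, for $1\le j\le g$, the window begins with stretch $j$ and contains all set points.

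A set $C$ of points *hits* an element $u$ if it contains a client of $u$ or a set containing $u$. Each client in $C$ can be replaced by a set containing its element. In the no case, any $k$ points therefore hit fewer than $0.64n$ elements.

Call a client *isolated* if no other client of its element in the stream has the same address.

**Lemma 9** *All windows of the stream have doubling dimension at most $D$ and aspect ratio at most $3/\epsilon$. Moreover, let $x$ be an isolated client of $u$ in stretch $j$. Let $T$ consist of all copies of all set points and of some isolated clients of elements other than $u$. Increase $\mathrm{dist}(x,y)$ by $\sigma$ for every $y\in T$. Then:*

1. *the triangle inequality and the two bounds above still hold;*
2. *in the yes case, a set $C\subseteq T$ that does not hit $u$ is not a $(2+\epsilon)$-approximation at time $t_j$.*

*Proof* For the triangle inequality it suffices to compare a lengthened side $xy$ with a path through a third point $z$. There are four cases.

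- If $z\in T$, then $xz$ was lengthened too.
- If $z$ is in the group of $x$, then $\mathrm{dist}(x,z)\ge\sigma$, and $zy$ has the old length of $xy$.
- If $z\notin T$ is in the group of $y$, then $y$ is an isolated client. So $\mathrm{dist}(z,y)\ge\sigma$, and $xz$ has the old length of $xy$.
- Otherwise $z$ is a client in a third group, and the path has length at least $3\ge2+\sigma$.

Both before and after the change, all positive distances lie in $[\sigma,3]$, which bounds the aspect ratio. A ball of radius $r\ge1$ in a window is covered by one ball of radius $r/2$ per group, and there are at most $\nu\le Q$ groups. A ball of radius $r<1$ lies within one group. Unless it is a single location, it consists of the clients sharing an address prefix. The next symbol splits it into at most $Q$ sets of diameter at most $r/2$. This bounds the dimension.

In the yes case, $x$ and the $s$ sets of a cover form a solution of radius at most 1. Every point of $C$ is at distance $2+\sigma>2+\epsilon$ from $x$. This proves the second claim. □

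*Proof of Theorem 2(1)* Simulate $\mathcal A$, choosing the addresses as the clients arrive. Give each new client the last symbol 1. Choose its prefix of length $h-1$ different from the prefixes of all stored clients of the same element. This is possible because there are $g$ prefixes and fewer than $g$ stored points.

At time $N$, some stretch $j$ has no stored point. Continue until time $t_j$, and let $C$ be the answer to a query. All points of $C$ arrived after stretch $j$. Accept the coverage instance if and only if $C$ hits every element. This takes polynomial time and never accepts in the no case.

Suppose that, in the yes case, $C$ misses an element $u$. One of the $g$ clients of $u$ in stretch $j$, say $x$, is not stored at the end of that stretch. Change the last address symbols of $x$ and of the clients in $C$ to distinct values in $\{2,\ldots,Q\}$. This is possible since $k+1<Q$, and it makes these clients isolated. Two clients of one element that are ever held together differ within their first $h-1$ symbols. Hence no distance that $\mathcal A$ could evaluate has changed.

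Now apply Lemma 9, with $T$ consisting of $C$ and all copies of the set points. The point $x$ is discarded before any point of $T$ arrives. So $\mathcal A$ behaves identically on the modified stream and again returns $C$. This contradicts Lemma 9(2). The reduction therefore accepts in the yes case. □

*Proof of Theorem 2(2)* Give each round its own address, which is possible since $g^2\le Q^h$. All clients are then isolated. Choose $j$ uniformly from $\{1,\ldots,g\}$, run $\mathcal A$ until time $t_j$, and let $C$ be its answer. If the answer is not a set of at most $k$ stored window points, put $C=\emptyset$. Accept if $C$ hits at least $0.64n$ elements. This never happens in the no case.

Consider the yes case. For the analysis, choose a uniformly random client $x$ of stretch $j$, and let $u$ be its element. Then $u$ is uniform and independent of $C$. Let $E$ be the event that no point of stretch $j$ is stored at time $N$, and that $x$ is not stored at the end of stretch $j$. The expected memory at any time is at most $g/300$, so

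$$\Pr[\text{not }E]\le\frac1{300}+\frac1{300n}\le\frac1{150}.$$

Apply Lemma 9, with $T$ consisting of all points after stretch $j$ other than the clients of $u$. The modified stream depends on $j$ and $x$, but not on the random choices of $\mathcal A$. Hence $\mathcal A$ fails on it with probability at most $1/3$.

Run $\mathcal A$ on both streams with the same random choices. If $E$ occurs, the two runs coincide, and all points of $C$ arrived after stretch $j$. If in addition $C$ misses $u$, then $C\subseteq T$, and the run on the modified stream fails. Therefore

$$\Pr[C\text{ misses }u]\le\frac13+\frac1{150}=0.34 .$$

The expected fraction of elements missed by $C$ is thus at most $0.34$. By Markov's inequality, this fraction is at most $0.36$ with probability at least $1/18$, and the reduction then accepts. A constant number of repetitions gives a polynomial-time algorithm with one-sided error for the problem of Fact 3. Hence NP = RP. □

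## 5 Conclusions

On streams fixed in advance, randomization halves the exponent of the doubling dimension in the memory needed for a polynomial-time $(2+\epsilon)$-approximation. The price is a factor $k\log N/\epsilon$. In the distance-oracle model, and under the stated complexity assumptions, randomization is necessary for this saving and the resulting base $\Theta(\epsilon^{-1/2})$ is optimal.

We do not know whether the extra factors $k$ and $\log N$ are needed. Our hard instances have dimension $\Theta(\log N)$, so the best dependence on $\epsilon$ in a fixed dimension also remains open. Finally, we have not optimized the constants or evaluated the algorithm experimentally.
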